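\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\usepackage{tikz}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand\R{\mathbb R}
\newcommand\E{\mathbb E}
\newcommand\Cp{\mathcal C_p}
\DeclareMathOperator{\supp}{supp}
\let\le\leqslant
\let\ge\geqslant

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Coherent distributions: a square and a balance equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_1,X_2$ be two conditional probabilities of an event of probability $p\in(0,1)$. Kravchenko bounded $\E[\alpha(X_1-X_2)^2+\beta(X_1+X_2-2p)^2]$ and determined the parameters for which the bound is tight. We give a short self-contained proof of this theorem. The bound follows by completing a square. In the nontrivial range $\alpha>\max(0,2\beta)$, the distributions attaining it are the solutions of a single balance equation. The three tightness conditions then become one question: can a walk with two alternating increments get from $0$ to $1$ while staying strictly between them? In this range the argument also lists all maximizers whenever the bound is tight.
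\end{abstract}

\section{Introduction}

Fix $p\in(0,1)$. Take a random variable $X\in\{0,1\}$ with mean $p$ and two sigma-algebras $\mathcal F_1,\mathcal F_2$, and put $X_i=\E[X|\mathcal F_i]$. The laws of $(X_1,X_2)$ arising in this way are called \emph{coherent}, and they form the set $\Cp$. One may think of $X_1$ and $X_2$ as the forecasts of two experts who share a prior but see different evidence.

To measure how far such forecasts can diverge, one maximizes $\int f\,d\mu$ over $\mu\in\Cp$. \citet{K} discovered that even quadratic objectives $f$ can force the maximizer to have many atoms. These maximizers are built from \emph{ladder distributions} (Figure~\ref{fig}), whose support is a finite list of distinct points such that
\begin{itemize}
\item each coordinate is weakly monotone along the list;
\item neighbouring points share a coordinate;
\item no three points lie on one horizontal or vertical line.
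\end{itemize}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=5]
\draw (0,0) rectangle (1,1);
\node[below] at (0.5,0) {$X_1$};
\node[left] at (0,0.5) {$X_2$};
\draw[dashed,gray] (0.2,1)--(1,0.2);
\draw[dashed,gray] (0.4,1)--(1,0.4);
\draw[thick] (0.4,1)--(0.4,0.8)--(0.6,0.8)--(0.6,0.6)--(0.8,0.6)--(0.8,0.4)--(1,0.4);
\foreach \x/\y/\w in {0.4/1/2,0.6/0.8/12,0.8/0.6/12,1/0.4/2}
  {\fill[blue] (\x,\y) circle (0.015); \node[above right] at (\x,\y) {\small $\w$};}
\foreach \x/\y/\w in {0.4/0.8/3,0.6/0.6/8,0.8/0.4/3}
  {\fill[blue] (\x,\y) circle (0.015); \node[below left] at (\x,\y) {\small $\w$};}
\end{tikzpicture}
\caption{The maximizer for $p=\frac23$, $\alpha=1$, $\beta=-4$, with masses in units of $\frac1{42}$. The dashed lines are $x_1+x_2=\frac65$ and $x_1+x_2=\frac75$.}
\label{fig}
\end{figure}

The purpose of this note is a simpler proof of Theorem~1.1 of \citet{K}, which we state with a complete description of the equality cases.

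\begin{theorem}\label{main}
Let $p\in(0,1)$, $\alpha,\beta\in\R$, and
$$f(x_1,x_2)=\alpha(x_1-x_2)^2+\beta(x_1+x_2-2p)^2,\qquad M=\max_{\mu\in\Cp}\int f\,d\mu .$$
If $\alpha\le\max(0,2\beta)$, then $M=\max(0,4\beta,\alpha+\beta)\,p(1-p)$.

If $\alpha>\max(0,2\beta)$, put $a=\frac{\alpha}{\alpha-\beta}$ and $c=(2-a)p$. Then
\begin{equation}\label{bound}
M\le\frac{\alpha^2}{\alpha-\beta}\,p(1-p),
\end{equation}
with equality if and only if at least one of the following holds for a positive integer $N$:
\begin{enumerate}
\item $Na=1$ and $c\le1\le c+a$;
\item $Na=2-c$ and $c+a>1$;
\item $Na=c+a$ and $c<1$.
\end{enumerate}
When equality holds, the maximizers are exactly the convex combinations of one or two ladder distributions. If condition~1 holds with both inequalities strict, there are two of them, with $2N$ atoms each. Otherwise, each of conditions~2 and~3 that holds contributes one, with $2N-1$ atoms.
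\end{theorem}

Solving the three equations for $N$ gives the expressions of the original statement,
$$\frac{\alpha-\beta}{\alpha},\qquad \frac{2(\alpha-\beta)-(\alpha-2\beta)p}{\alpha},\qquad \frac{2(\alpha-\beta)-(\alpha-2\beta)(1-p)}{\alpha}.$$
Our formulation departs from that statement in two details. First, the boundary $\alpha=\max(0,2\beta)$ is moved to the first case, where we compute $M$ exactly. For $\alpha=2\beta>0$ the result is equality in \eqref{bound}, and conditions~2 and~3 hold with $N=1$, as the original criterion requires. However, the printed count of $2N-1$ atoms fails there: by Lemma~\ref{square}, the only maximizer is the two-point law of $(X,X)$. For $\alpha=0>\beta$ we again get equality in \eqref{bound}, while the printed conditions are undefined for $\alpha=0$. Second, the original wording suggests $2N-1$ atoms also for the two ladders under condition~1. With strict inequalities the correct number is $2N$, in agreement with Figure~5 of that paper.

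The original proof reduces the problem to a sphere in $\R^3$ and applies Lagrange multipliers. It then studies equality by propagating null sets, separately for three positions of a pair of lines relative to the square. Here a single identity replaces the reduction and the optimization. For the equality case, we choose a coordinate on the two lines in which the constraints of both experts become one equation, whatever the position of the lines. Solving it gives necessity, sufficiency and the number of atoms together. The two further theorems of \citet{K}, obtained by linear programming duality, are not treated here.

\paragraph{Related literature.}
The notion of coherence goes back to \citet{DDM}. The use of orthogonality for quadratic objectives is due to \citet{ABST} and \citet{C}, and Lemma~\ref{square} is an algebraic form of that idea. The square appearing in it is a multiple of the squared error of a linearly extremized average, a familiar aggregate in forecasting \citep{SU}. From \citet{K} we keep the observations that equality confines the distribution to two parallel lines, that mass propagates along a staircase between them, and that Bayes' rule fixes the ratios of neighbouring masses. Earlier, \citet[Theorem~3.7]{CO} followed alternating horizontal and vertical steps to describe finitely supported extreme coherent laws. Our product formula for the masses is the usual solution of the detailed balance equations of a birth-and-death chain. The proof below does not rely on any of these results.

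\section{Balance equation approach and proof of Theorem~\ref{main}}

In this section we first prove the bound, then turn the equality case into a balance equation, and finally solve that equation.

By the tower property, one may always take $\mathcal F_i=\sigma(X_i)$. Thus $\Cp$ consists of the laws of $(X_1,X_2)$ for triples $(X,X_1,X_2)\in\{0,1\}\times[0,1]^2$ with $\E X=p$ and $\E[X|X_i]=X_i$. The last requirement can be written as
\begin{equation}\label{coh}
\E\big[(1-X)X_i\,g(X_i)\big]=\E\big[X(1-X_i)\,g(X_i)\big],\qquad i=1,2,
\end{equation}
for all bounded Borel $g$, or equivalently for all continuous $g$. These conditions survive weak limits, so $\Cp$ is compact and the maximum $M$ is attained. These facts are standard; compare \citet[Section~4]{BP} and \citet[Proposition~1.5]{CO}.

\subsection{Upper bound}

\begin{lemma}\label{square}
Let $\alpha>\beta$, $a=\frac{\alpha}{\alpha-\beta}$ and $c=(2-a)p$. Every triple as above satisfies
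$$\E f(X_1,X_2)=\frac{\alpha^2}{\alpha-\beta}\,p(1-p)-(\alpha-\beta)\,\E\big[(X_1+X_2-c-aX)^2\big].$$
\end{lemma}

\begin{proof}
Put $Y=X-p$, $Y_i=X_i-p$ and $S=Y_1+Y_2$. We have $\E[Y_i^2]=\E[YY_i]$ and $(Y_1-Y_2)^2=2Y_1^2+2Y_2^2-S^2$. Hence
$$\E f(X_1,X_2)=2\alpha\,\E[SY]-(\alpha-\beta)\,\E[S^2]=(\alpha-\beta)\Big(a^2\,\E[Y^2]-\E\big[(S-aY)^2\big]\Big).$$
Finally, $\E[Y^2]=p(1-p)$ and $S-aY=X_1+X_2-c-aX$.
\end{proof}

This proves \eqref{bound}. It also settles the case $\alpha\le\max(0,2\beta)$. If $\beta\le0$, then $f\le0$, and $X_1=X_2=p$ gives $M=0$. If $\beta>0$, raising $\alpha$ to $2\beta$ can only increase $f$, so the lemma gives $M\le4\beta p(1-p)$, which is attained by $X_1=X_2=X$. In both cases the value equals $\max(0,4\beta,\alpha+\beta)\,p(1-p)$.

\subsection{Optimal distributions}

From now on $\alpha>\max(0,2\beta)$, so that $0<a<2$. Consider the lines
$$L_i=\{(x,y)\in\R^2: x+y=c+ia\},\qquad i=0,1.$$
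On $L=L_0\cup L_1$ define a \emph{step} $T$ and a \emph{height} $h$ by
\begin{align*}
T(x,y)&=(x+a,\,y), & h(x,y)&=x && \text{on } L_0,\\
T(x,y)&=(x,\,y-a), & h(x,y)&=1-y && \text{on } L_1.
\end{align*}
The map $T$ is a homeomorphism of $L$ that exchanges the lines. Its orbits are staircases going alternately right and down. For $z=(x,y)$, the pair $(h(z),h(Tz))$ equals $(x,1-y)$ on $L_0$ and $(1-y,x)$ on $L_1$. Therefore
\begin{gather}
z\in[0,1]^2\iff h(z),\,h(Tz)\in[0,1],\label{inside}\\
h(Tz)=h(z)+u_i\ \text{ on }L_i,\qquad\text{where } u_0=1-c,\quad u_1=c+a-1.\label{incr}
\end{gather}
One of the increments may be zero or negative, but $u_0+u_1=a>0$.

We write $T_*\mu$ for the image of $\mu$ under $T$, and $h\cdot\mu$ for the measure with density $h$ with respect to $\mu$.

\begin{lemma}\label{balance}
A probability measure $\mu$ on $[0,1]^2$ belongs to $\Cp$ and attains the right-hand side of \eqref{bound} if and only if it is concentrated on $L$ and
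\begin{equation}\label{bal}
h\cdot\mu=(1-h)\cdot T_*\mu .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{square}, the bound is attained exactly when $X_1+X_2=c+aX$ almost surely. This means that $(X_1,X_2)\in L$ and that $X$ is the indicator of $\{(X_1,X_2)\in L_1\}$. So let $(X_1,X_2)$ have a law $\mu$ concentrated on $L$, and define $X$ in this way.

A general bounded Borel function on $L$ has the form $g_1(x)$ on $L_0$ and $g_2(y)$ on $L_1$. Tested against it, \eqref{bal} reads
\begin{multline*}
\E\big[(1-X)X_1g_1(X_1)\big]+\E\big[X(1-X_2)g_2(X_2)\big]\\
=\E\big[X(1-X_1)g_1(X_1)\big]+\E\big[(1-X)X_2g_2(X_2)\big].
\end{multline*}
Since $g_1$ and $g_2$ are arbitrary, \eqref{bal} is equivalent to \eqref{coh}. The remaining requirement $\E X=p$ is then automatic: \eqref{coh} gives $\E X_i=\E X$, whence $(2-a)\,\E X=c=(2-a)p$.
\end{proof}

Call a piece $z_0,\dots,z_{n-1}$ of an orbit $z_k=T^kz_0$ a \emph{run} if the heights $h_k=h(z_k)$ satisfy
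$$h_0=0,\qquad 0<h_k<1\ \text{ for }0<k<n,\qquad h_n=1.$$
By \eqref{inside}, a run lies in the unit square. Its \emph{run distribution} gives $z_k$ a mass proportional to
\begin{equation}\label{weights}
\prod_{j=1}^{k}\frac{1-h_j}{h_j},\qquad 0\le k<n.
\end{equation}
This is a ladder distribution with $n$ atoms. The height has one zero on each line, and a run is determined by its first point, so there are at most two runs.

\begin{lemma}\label{runs}
The probability measures on $L\cap[0,1]^2$ satisfying \eqref{bal} are exactly the convex combinations of run distributions.
\end{lemma}

\begin{proof}
For finitely supported $\mu$, equation \eqref{bal} says that
\begin{equation}\label{point}
h(z)\,\mu\{z\}=(1-h(z))\,\mu\{T^{-1}z\}\qquad\text{for all } z\in L.
\end{equation}
A run distribution satisfies this at $z_1,\dots,z_{n-1}$ by \eqref{weights}, and at all other points both sides vanish. Convex combinations satisfy it by linearity.

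Conversely, let $\mu$ satisfy \eqref{bal}. If $z\in\supp\mu$ and $h(z)>0$, then $z\in\supp(h\cdot\mu)\subset\supp T_*\mu$, so $T^{-1}z\in\supp\mu$. Heights on the support lie in $[0,1]$, and two backward steps lower the height by $a$. Hence every point of the support reaches one of the two zeros of $h$ within $2/a+1$ backward steps. So the support is finite, and \eqref{point} applies.

Split the support into maximal strings $z_0,\dots,z_{n-1}$ with $z_k=T^kz_0$ and $0<h(z_k)<1$ for $0<k<n$. Whenever $0<h(z)<1$, equation \eqref{point} shows that $z$ is an atom if and only if $T^{-1}z$ is. Thus maximality and \eqref{inside} give $h(z_0),h(z_n)\in\{0,1\}$, where $z_n=Tz_{n-1}$. Since $z_0$ is an atom, \eqref{point} at $z_0$ excludes $h(z_0)=1$. Since $z_{n-1}$ is an atom, \eqref{point} at $z_n$ excludes $h(z_n)=0$. Each string is therefore a run, and \eqref{point} makes its masses proportional to \eqref{weights}.
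\end{proof}

\subsection{Tightness conditions}

By Lemmas~\ref{balance} and~\ref{runs}, equality holds in \eqref{bound} if and only if a run exists, and the maximizers are then the convex combinations of run distributions. It remains to list the runs.

Start at the zero of $h$ on $L_i$. By \eqref{incr}, the heights are the partial sums of the alternating sequence $u_i,u_{1-i},u_i,\dots$ We get a run of length $n$ exactly when the first $n$ terms add up to $1$ and every nonempty initial or final block of these terms has a positive sum. Adjacent terms add up to $a>0$, so the requirement on blocks just says that \emph{the first and the last term are positive}. Writing $n=2N$ or $n=2N-1$, we obtain the full list:
$$
\begin{array}{c|c|c|c|l}
\text{length} & \text{start} & \text{sum} & \text{end terms} & \text{in Theorem~\ref{main}}\\ \hline
2N & L_0\text{ or }L_1 & Na=1 & u_0,u_1>0 & \text{condition 1, strict}\\
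2N-1 & L_1 & Na-u_0=1 & u_1>0 & \text{condition 2}\\
2N-1 & L_0 & Na-u_1=1 & u_0>0 & \text{condition 3}
\end{array}
$$
The first row uses both starting points, so it excludes the other two. The non-strict cases of condition~1 are already in the list: if $Na=1$, then $u_0=0$ falls under the second row and $u_1=0$ under the third. This proves Theorem~\ref{main}.\qed

\bigskip

For example, in Figure~\ref{fig} we have $u_1=\frac25$ and $u_0=-\frac15$. The only run starts on $L_1$, with heights $0,\frac25,\frac15,\frac35,\frac25,\frac45,\frac35,1$, and \eqref{weights} gives the masses shown.

We finish by recovering the two applications that \citet{K} draws from the theorem.

\begin{corollary}
Let $p\in(0,1)$.
\begin{enumerate}
\item[(i)] On $\Cp$ we have $\mathrm{cov}(X_1,X_2)\ge-\frac18p(1-p)$, and this is tight exactly for $p\in[\frac13,\frac23]$.
\item[(ii)] If $p\ne\frac12$, then $\Cp$ has an exposed point with $2N-1$ atoms for every sufficiently large $N$.
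\end{enumerate}
\end{corollary}

\begin{proof}
(i) Take $\alpha=1$ and $\beta=-1$, so that $\E f=-4\,\mathrm{cov}(X_1,X_2)$, $a=\frac12$ and $c=\frac32p$. Condition~1 becomes $p\in[\frac13,\frac23]$. Conditions~2 and~3 require $3p$ to be an integer, so they add nothing.

(ii) Replacing $X$ by $1-X$ if necessary, assume $p>\frac12$. For an integer $N\ge\frac{p}{2p-1}$ take $a=\frac{2(1-p)}{N-p}\in(0,2)$, $\alpha=1$ and $\beta=1-\frac1a$. Then $2-c=Na\le1$, so $c\ge1$. Only the second row of the table applies, and the maximizer is unique.
\end{proof}

\begin{thebibliography}{7}

\bibitem[Arieli et~al.(2020)]{ABST}
Itai Arieli, Yakov Babichenko, Fedor Sandomirskiy, and Omer Tamuz.
\newblock Feasible joint posterior beliefs, 2020. arXiv:2002.11362.

\bibitem[Burdzy and Pitman(2019)]{BP}
Krzysztof Burdzy and Jim Pitman.
\newblock Bounds on the probability of radically different opinions, 2019. arXiv:1903.07773.

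\bibitem[Cichomski(2020)]{C}
Stanis{\l}aw Cichomski.
\newblock Maximal spread of coherent distributions: a geometric and combinatorial perspective, 2020. arXiv:2007.08022.

\bibitem[Cichomski and Os\c{e}kowski(2023)]{CO}
Stanis{\l}aw Cichomski and Adam Os\c{e}kowski.
\newblock Coherent distributions on the square -- extreme points and asymptotics, 2023. arXiv:2305.09547.

\bibitem[Dawid et~al.(1995)]{DDM}
A.~P. Dawid, M.~H. DeGroot, and J.~Mortera.
\newblock Coherent combination of experts' opinions.
\newblock \emph{Test}, 4:263--313, 1995.

\bibitem[Kravchenko(2024)]{K}
Egor Kravchenko.
\newblock Coherent distributions: Hilbert space approach and duality, 2024. arXiv:2405.04375.

\bibitem[Satop\"a\"a and Ungar(2015)]{SU}
Ville Satop\"a\"a and Lyle Ungar.
\newblock Combining and extremizing real-valued forecasts, 2015. arXiv:1506.06405.

\end{thebibliography}
\end{document}
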